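# Acyclic Learning with Bounded Memory for Ample Classes and Their Ensembles

Claude

*Autonomous unpublished manuscript*

## Abstract

A learner that stores only a few examples must discard old ones to make room for new ones, and may then repeat the same mistakes forever. Floyd studied when such cycling can be avoided, and gave a sufficient condition for maximum classes. Corner peelings would have settled the matter for all maximum classes, but they do not always exist. This left no bound on the required memory in terms of the VC dimension alone.

We prove such a bound. Every ample class of VC dimension $d$, and hence every maximum class, has a proper learner that stores $2^{O(d^2)}$ examples and never returns to a stored set it has left. The bound does not depend on the domain. The learner comes from a fixed priority order on small samples, so it is also a stable compression scheme. For improper learners we extend the result to every Boolean combination of boundedly many ample classes.

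## 1 Introduction

Let $C$ be a class of Boolean functions on a finite domain $X$. A learner holds a set $B$ of labeled examples and predicts with a hypothesis that depends only on $B$. When it misclassifies an example $z$, it performs an update

$$B\ \leftarrow\ \text{a subset of } B\cup\{z\}\ \text{ of size at most } K. \tag{1}$$

We call the learner *acyclic* if every mistake changes $B$ and no stored set ever recurs. We require this on every stream in which $B\cup\{z\}$ is realizable by $C$ at each step. Thus the target may even change over time, provided that it agrees with what the learner remembers.

The halving algorithm is acyclic. It stores all of its mistakes, which is $O(d\log|X|)$ examples in VC dimension $d$. A sample compression scheme has size independent of $X$, but recompressing $B\cup\{z\}$ after each mistake guarantees no progress. For halfspaces, linear programming supplies both a small basis and an objective that increases. The question is whether combinatorial structure alone can replace that objective.

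The question goes back to Floyd [11]. She introduced iterative compression for maximum classes, which are the classes attaining the Sauer–Shelah bound, and gave a sufficient condition for acyclicity. Kuzmin and Warmuth [14] conjectured that every maximum class has a corner peeling, and a peeling yields an acyclic learner with $K=d$. A proof of the conjecture appeared in [17], and order compression schemes of size $d$ for maximum classes were stated in [10].

Chalopin, Chepoi, Moran and Warmuth [7] then exhibited a maximum class without corners, based on a construction of Hall. This example rules out both statements. As far as we know, no bound on $K$ independent of $X$ has been available since, even for maximum classes of dimension 3.

We show that such a bound exists, and that it holds well beyond maximum classes. We prove three results.

1. Every ample class of VC dimension $d$ has a proper acyclic learner with $K=2^{O(d^2)}$ (Theorem 1).
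2. If each label is a function of at most $r$ coordinates of a member of an ample class of dimension $d$, then there is an acyclic learner with $K=(2r)^{(2d)^{O(d)}}$ (Theorem 2).
3. The memory needed to robustly refute a class is weakly subadditive. It grows polynomially under unions, while the refutation error falls by at most a factor of two (Lemma 5). Both theorems rest on this lemma.

Our guarantee concerns stored sets, and two stored sets may represent the same hypothesis. In particular, we do not obtain an order on hypotheses as in [10].

**Related Work.** Ample classes have proper labeled compression schemes of size $d$ [15]. Unlabeled schemes of size $d$ are known for maximum classes [7] and for ample classes of dimension 3 [1]. General VC classes have schemes of bounded size [16]. These can now be made nearly quadratic [6] or proper [9]. None of these results excludes cycling.

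Stable compression schemes give generalization bounds without a logarithmic factor [5, 12]. Maximum classes have stable schemes of size $d$ [5, 7], while general classes can require $\Omega(d^2)$ examples [13]. Our schemes are stable, but they ask for more, and size $d$ is impossible for them already on maximum classes (Section 4).

Several ingredients are borrowed. Removing small faces from a complex in a fixed order follows Wegner's $d$-collapsibility [19]. Our obstructions are downward-closed families with an extension property, like those of Atserias and Dalmau for resolution width [2]. Sparsifying a mixture by sampling is a step in the scheme of Moran and Yehudayoff [16]. The use of Helly numbers for proper learning follows [5].

## 2 Background

*Notation:* All domains are finite. An example is a pair $(x,y)\in X\times\{0,1\}$, and a sample is a set of examples. We identify a function $h:X\to\{0,1\}$ with the set of examples that it labels correctly. A sample $S$ is *realizable* if $S\subseteq c$ for some $c\in C$. We write $\operatorname{vc}$ for VC dimension. A function lies *between* two others if it agrees with them wherever they agree with each other.

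**Definition 1 (Ample class).** A class $H\subseteq\{0,1\}^U$ is *ample* if $|H|$ equals the number of sets that it shatters. For $u\in U$, its *hyperplane* is

$$H^u=\{e\in H:\ e(u)=0,\text{ and flipping } e \text{ at } u \text{ gives a member of } H\}.$$

We use the following known facts [7, Section 3.1].

- Maximum classes are ample.
- Restrictions, complements in the cube, Cartesian products and hyperplanes of ample classes are ample.
- Any two members of an ample class are joined inside the class by a path that flips each coordinate on which they differ exactly once, and flips no other coordinate.

In [7] the constant coordinate $u$ is deleted from $H^u$. This changes neither its size nor the sets it shatters. The next lemma collects what we need. Proofs of all lemmas are in Appendix A.

**Lemma 1.** Let $H$ be ample with $\operatorname{vc}(H)\le j$, where $j\ge1$.

(a) Each $H^u$ is ample, and is empty or has VC dimension at most $j-1$.

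(b) If $e,e'\in H$ differ at $u$, then some member of $H^u$ lies between them.

(c) A sample contained in no member of $H$ has a subset of size at most $j+1$ with the same property.

**Definition 2 (Ensemble).** Let $E\subseteq\{0,1\}^U$ be ample. An *$r$-local ensemble* over $E$ is a class $C=\{\hat e:e\in E\}\subseteq\{0,1\}^X$ such that, for each $x$, the label $\hat e(x)$ is a fixed function of at most $r$ fixed coordinates of $e$.

### 2.1 Priority Schemes

Our learners always keep the best small subset of what they see, according to one fixed list.

**Definition 3 (Priority scheme).** A *priority scheme* of size $K$ for $C$ is a list $(B_1,h_1),\dots,(B_N,h_N)$. The $B_i$ are distinct realizable samples of size at most $K$, and the $h_i$ are Boolean functions on $X$. Every realizable sample $S$ must contain some $B_i$ and satisfy

$$S\subseteq h_{i(S)},\qquad\text{where } i(S)=\min\{i:B_i\subseteq S\}.$$

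The scheme is *proper* if every $h_i$ belongs to $C$.

> **Algorithm 1: PriorityLearner**
>
> 1. Set $i\leftarrow i(\emptyset)$. The stored set is always $B_i$.
> 2. On each example $z=(x,y)$, predict $h_i(x)$.
> 3. If $h_i(x)\ne y$, set $i\leftarrow i(B_i\cup\{z\})$.

**Lemma 2.** Algorithm 1 is acyclic. Moreover, $S\mapsto B_{i(S)}$ is a stable compression scheme: if $B_{i(S)}\subseteq S'\subseteq S$, then $i(S')=i(S)$.

An order compression scheme [10] gives a priority scheme of the same size. One lists the small samples by their most preferred consistent hypothesis, starting from the least preferred such hypothesis.

## 3 Refutable Classes

If no small priority scheme exists, an adversary can go on supplying counterexamples whichever few examples we retain. We will force such an adversary to supply a distribution on which *every* concept errs, which is a contradiction. We work with distributions because a large mixture can be replaced by a small one at little cost in error.

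Fix an ensemble $C=\{\hat e:e\in E\}$ and a number $D\ge\max\{1,\operatorname{vc}(C)\}$. Also fix a family $\mathcal O\supseteq C$ of permitted hypotheses and an integer $m$ such that

$$\text{every sample contained in no member of }\mathcal O\text{ has such a subset of size at most } m. \tag{2}$$

If $\mathcal O$ consists of all functions, (2) holds with $m=2$. Put $\rho=1/(2m)$.

A *test* $T$ is a probability distribution on examples. For $e\in E$, let

$$\operatorname{err}_T(e)=\Pr_{(x,y)\sim T}[\hat e(x)\ne y].$$

A test *rejects* $Q\subseteq E$ if $\operatorname{err}_T(e)\ge\rho$ for all $e\in Q$. Two tests are *$\varepsilon$-close* if their errors differ by at most $\varepsilon$ at every $e\in E$. A *mixture* of a nonempty finite set of tests is a convex combination of them.

**Lemma 3.** There is an absolute constant $a$ such that the following hold with $s(\varepsilon)=\lceil aD/\varepsilon^2\rceil$.

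(a) Every test is $\varepsilon$-close to a test supported on at most $s(\varepsilon)$ examples.

(b) Every mixture of a set $\mathcal B$ of tests is $\varepsilon$-close to a mixture of at most $s(\varepsilon)$ members of $\mathcal B$.

The next definition describes which sets of tests can be held at the same time.

**Definition 4 (System).** A *$k$-system* is a nonempty family $\mathcal G$ of finite sets of tests, closed under subsets, with the following property. Whenever $\mathcal B\in\mathcal G$ and $Q\subseteq E$ satisfy $|\mathcal B|+|Q|<k$, some test $T$ rejects $Q$ and has $\mathcal B\cup\{T\}\in\mathcal G$.

A $k$-system is also a $k'$-system for every $k'\le k$. For $\mathcal B\in\mathcal G$ and $Q\subseteq E$, define

$$\mathcal G[\mathcal B,Q]=\{\mathcal B':\ \mathcal B\cup\mathcal B'\in\mathcal G,\text{ and every test in }\mathcal B'\text{ rejects }Q\}.$$

This subfamily of $\mathcal G$ is a $(k-|\mathcal B|-|Q|)$-system. To extend $\mathcal B'$ against $Q'$, extend $\mathcal B\cup\mathcal B'$ in $\mathcal G$ against $Q\cup Q'$. Every mixture of a member of $\mathcal G[\mathcal B,Q]$ rejects $Q$.

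**Definition 5 (Refutability).** A set $H\subseteq E$ is *$(k,\gamma)$-refutable* if every $k$-system has a member with a mixture $T$ such that $\operatorname{err}_T(e)\ge\gamma$ for all $e\in H$.

Every set with at most one element is $(2,\rho)$-refutable, by taking $\mathcal B=\emptyset$ and $Q=H$. Our goal is to refute all of $E$.

**Lemma 4.** Suppose that $E$ is $(k,\gamma)$-refutable, with $k\ge2$ and $\gamma>0$. Then $C$ has a priority scheme of size $k\lceil 2m^2\ln k\rceil$ with hypotheses in $\mathcal O$.

We will need to refute many hyperplanes at once. Averaging $q$ separate refutations leaves only error $\gamma/q$, which is too small to survive sparsification. We instead nest them, building each refutation from tests that already refute the earlier classes.

**Lemma 5 (Weak subadditivity).** If $H_1,\dots,H_q\subseteq E$ are each $(k,\gamma)$-refutable, then their union is

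$$\Big(q\,k\,s\big(\tfrac{\gamma}{2q}\big),\ \tfrac\gamma2\Big)\text{-refutable}.$$

The error $\gamma/2$ does not depend on $q$. Hence the final refutation can be sparsified to a size that does not depend on $q$ either.

## 4 Ample Classes

We choose a small mixture whose low-error region is as small as possible. By induction we refute the hyperplanes that bound this region. The low-error region of the new test is then trapped strictly inside the old one.

**Theorem 1.** Every ample class $C$ of VC dimension $d\ge1$ has a proper priority scheme of size $2^{O(d^2)}$. Consequently, it has a proper acyclic learner that stores $2^{O(d^2)}$ examples.

*Proof.* Take $E=\mathcal O=C$, $\hat e=e$ and $D=d$. By Lemma 1(c), condition (2) holds with $m=d+1$. Define

$$\gamma_j=\frac{\rho}{12^j},\qquad q_j=s\Big(\frac{\gamma_j}{2}\Big),\qquad k_0=2,\qquad k_j=s(\gamma_j)+1+q_j\,k_{j-1}\,s\Big(\frac{\gamma_{j-1}}{2q_j}\Big).$$

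We show by induction that every ample $H\subseteq C$ of VC dimension at most $j$ is $(k_j,\gamma_j)$-refutable. For $j=0$ we have $|H|\le1$, and the claim holds.

Let $j\ge1$, let $\mathcal G$ be a $k_j$-system, and write $\eta=\gamma_j$. Suppose, for a contradiction, that

$$\text{every mixture of a member of }\mathcal G\text{ has error below }\eta\text{ at some }c\in H. \tag{3}$$

Set $V(T)=\{c\in H:\operatorname{err}_T(c)\le3\eta\}$. Call a pair $(\mathcal B,T)$ *admissible* if $\mathcal B\in\mathcal G$, $|\mathcal B|\le s(\eta)$, and $T$ is a mixture of $\mathcal B$. Admissible pairs exist because $\mathcal G$ contains a singleton. Choose one that minimizes $|V(T)|$. By (3), there is some $c_0\in V(T)$.

By Lemma 3(a), $T$ is $\eta/2$-close to a test whose examples use a set $W$ of at most $q_j$ points. Therefore

$$c|_W=c'|_W\quad\Longrightarrow\quad|\operatorname{err}_T(c)-\operatorname{err}_T(c')|\le\eta. \tag{4}$$

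Each $H^u$ with $u\in W$ is $(k_{j-1},\gamma_{j-1})$-refutable, by Lemma 1(a) and induction. Pad this collection with empty classes to have $q_j$ members. The choice of $k_j$ lets us apply Lemma 5 inside $\mathcal G[\mathcal B,\{c_0\}]$. This gives a mixture with error at least $\gamma_{j-1}/2=6\eta$ on all these hyperplanes.

Sparsify this mixture by Lemma 3(b) with $\varepsilon=\eta$. We obtain an admissible pair $(\mathcal B',T')$ with $\mathcal B\cup\mathcal B'\in\mathcal G$ and

$$\operatorname{err}_{T'}(c_0)\ge\rho>3\eta,\qquad \operatorname{err}_{T'}\ge5\eta\ \text{ on }\bigcup_{u\in W}H^u. \tag{5}$$

Applying (3) to $(T+T')/2$ gives $c\in H$ with $\operatorname{err}_T(c)+\operatorname{err}_{T'}(c)<2\eta$.

Suppose that some $c'$ lies in $V(T')\setminus V(T)$. Then $\operatorname{err}_T(c')-\operatorname{err}_T(c)>\eta$, so by (4) the two concepts differ at some $u\in W$. Lemma 1(b) gives $c''\in H^u$ between $c$ and $c'$. Every example misclassified by $c''$ is misclassified by $c$ or by $c'$. Hence

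$$\operatorname{err}_{T'}(c'')\le\operatorname{err}_{T'}(c)+\operatorname{err}_{T'}(c')<5\eta,$$

contrary to (5).

It follows that $V(T')\subseteq V(T)\setminus\{c_0\}$. This contradicts the choice of $T$ and completes the induction.

Finally, $q_j=O(d^3144^j)$ and $k_j=O(q_j^4)\,k_{j-1}$. Thus $\log k_d=O(d^2)$. Lemmas 4 and 2 finish the proof. ∎

A scheme for $C$ also serves, improperly, for every subclass of $C$. For example, Theorem 1 covers the topes of any oriented matroid, since these lie in an ample class of the same VC dimension [8].

The size cannot be reduced to $d$. In any priority scheme, every concept containing $B_1$ equals $h_1$. So $B_1$ must include each point at which $h_1$ can be flipped within $C$.

Now take the maximum class of dimension 3 from [7, Theorem 4.5]. It has no *corner*, meaning no concept that lies in a unique maximal cube. Each of its concepts lies in a 3-cube, and so has at least four neighbors. Its $t$-fold Cartesian power is ample, has dimension $3t$, and requires size at least $4t$.

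## 5 Ensembles of Ample Classes

In an ensemble, a member of $E$ lying between two accurate members may be inaccurate. Low-error regions can therefore split into pieces, and the trapping argument fails. However, sampling bounds the number of pieces. We select tests greedily until they define more layers than there are pieces. A test that refutes all the boundaries must then eliminate an entire layer, and so improves on one of the greedy choices.

**Theorem 2.** Let $C$ be an $r$-local ensemble over an ample class $E$ of VC dimension $d$, where $r,d\ge1$. Then $C$ has a priority scheme, and hence an acyclic learner, of size

$$(2r)^{(2d)^{O(d)}}.$$

*Proof.* Let $\mathcal O$ consist of all functions, so that $m=2$ and $\rho=1/4$. By the Sauer–Shelah lemma, $E$ has at most $(w+1)^d$ patterns on any $w$ coordinates. If $C$ shatters $t$ points, then $2^t\le(tr+1)^d$. We may therefore take $D=O(d\log(2dr))$.

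Start from $k_0=2$ and $\gamma_0=1/4$. For each $j\ge1$, set

$$\eta=\frac{\gamma_{j-1}}8,\qquad s=s(\eta),\qquad R=(sr+1)^d+1,\qquad q=Rsr,$$

$$\gamma_j=\frac\eta R,\qquad k_j=Rs+1+q\,k_{j-1}\,s\Big(\frac{\gamma_{j-1}}{2q}\Big).$$

We show that every ample $H\subseteq E$ of dimension at most $j$ is $(k_j,\gamma_j)$-refutable. The case $j=0$ is as before. Let $j\ge1$, and let $\mathcal G$ be a $k_j$-system.

A *candidate* is a triple $P=(\mathcal B,T,\widetilde T)$ with these properties:

- $\mathcal B\in\mathcal G$ and $|\mathcal B|\le s$;
- $T$ is a mixture of $\mathcal B$;
- $\widetilde T$ is $\eta$-close to $T$ and is supported on at most $s$ examples.

The examples of $\widetilde T$ read a set $W(P)\subseteq U$ of at most $sr$ coordinates. Define

$$V(P)=\{e\in H:\operatorname{err}_{\widetilde T}(e)<2\eta\}.$$

For $e\in H$, membership in $V(P)$ depends only on $e|_{W(P)}$.

Put $A_0=H$. For $i=1,\dots,R$, choose a candidate $P_i=(\mathcal B_i,T_i,\widetilde T_i)$ that minimizes $|A_{i-1}\cap V(P_i)|$ subject to $\mathcal B_1\cup\dots\cup\mathcal B_i\in\mathcal G$. Set $A_i=A_{i-1}\cap V(P_i)$. A feasible candidate exists at every step, by Definition 4 and Lemma 3(a).

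Suppose first that $A_R=\emptyset$. Then each $e\in H$ has $\operatorname{err}_{T_i}(e)\ge\eta$ for some $i$. The mixture $\frac1R\sum_iT_i$ has error at least $\gamma_j$ throughout $H$, as required.

It remains to rule out the existence of some $e_0\in A_R$. Let $W=\bigcup_iW(P_i)$, which has at most $q$ coordinates. Apply the induction hypothesis and Lemma 5 inside $\mathcal G[\bigcup_i\mathcal B_i,\{e_0\}]$, padding with empty classes as before. We obtain a mixture with error at least $4\eta$ on every $H^u$ with $u\in W$.

Apply Lemma 3(b) and then Lemma 3(a), each with $\varepsilon=\eta$. The result is a candidate $P'$ that was feasible at every greedy step. Its third component has error at least $2\eta$ on these hyperplanes, and at least $\rho-\eta\ge2\eta$ at $e_0$. Thus

$$e_0\notin V(P'),\qquad V(P')\cap H^u=\emptyset\quad\text{for all }u\in W. \tag{6}$$

Partition $V(P')$ into *cells* according to the restriction to $W(P')$. There are at most $R-1$ cells. A member of $H$ lying between two members of a cell belongs to that cell. By Lemma 1(b) and (6), all members of a cell therefore agree on $W$.

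Membership in every $A_i$ is determined by the restriction to $W$. Hence each cell meets at most one of the $R$ layers $A_{i-1}\setminus A_i$, and some layer meets no cell. For the index $i$ of that layer,

$$A_{i-1}\cap V(P')\subseteq A_i\setminus\{e_0\}.$$

This contradicts the choice of $P_i$ and completes the induction.

To bound the size, put $\Lambda_j=2dr/\gamma_j$. The recursion gives $\Lambda_j\le\Lambda_{j-1}^{O(d)}$ and $k_j\le\Lambda_{j-1}^{O(d)}k_{j-1}$. Hence $\log k_d\le(2d)^{O(d)}\log(2r)$. Lemmas 4 and 2 finish the proof. ∎

**Corollary 1.** Fix $F:\{0,1\}^r\to\{0,1\}$, and let $C_1,\dots,C_r\subseteq\{0,1\}^X$ be contained in ample classes of VC dimension at most $d_0$. Then the class

$$\{x\mapsto F(c_1(x),\dots,c_r(x)):\ c_i\in C_i\}$$

has an acyclic learner whose memory is bounded in terms of $r$ and $d_0$ alone.

*Proof.* The product of the $r$ ample classes is ample and has dimension at most $rd_0$. The displayed class is contained in an $r$-local ensemble over this product. Apply Theorem 2. ∎

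Halfspaces in $\mathbb R^p$ embed in maximum classes of dimension $p+1$ [3]. So on any finite subset of $\mathbb R^p$, the result applies to polyhedra with $r$ facets, to majority votes of $r$ halfspaces, and to oblique decision trees of a fixed shape. The memory does not depend on the number of points.

## 6 Conclusion

Maximum and ample classes need not have corner peelings, but they can always be learned without cycling from a number of stored examples that depends only on the dimension. The same holds for their bounded Boolean combinations.

Two questions remain open here. Our bound of $2^{O(d^2)}$ is far above the linear lower bound of Section 4, and we do not know whether polynomial size suffices. We also do not know whether the priority order can be chosen to come from an order on hypotheses.

## A Proofs

### A.1 Background

*Proof of Lemma 1.* (a) Ampleness is one of the cited facts. If $H^u$ shatters $Y$, then $u\notin Y$ and $H$ shatters $Y\cup\{u\}$.

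(b) Take a path in $H$ from $e$ to $e'$ that flips each differing coordinate once. All of its vertices lie between $e$ and $e'$. One edge flips $u$, and the endpoint of that edge with value $0$ at $u$ belongs to $H^u$.

(c) Let $S$ be a minimal sample contained in no member of $H$. If $S$ is empty or contains both labels of some point, then $|S|\le2\le j+1$.

Otherwise $S$ is a vertex of $\{0,1\}^Y$ for some nonempty $Y$. By minimality, all of its neighbors lie in $H|_Y$. The complement of $H|_Y$ is ample, hence connected, and $S$ is isolated in it. So this complement is exactly $\{S\}$. Then $H$ shatters every proper subset of $Y$, which gives $|Y|\le j+1$. ∎

*Proof of Lemma 2.* Suppose that $h_i$ misclassifies $z$ and that $S=B_i\cup\{z\}$ is realizable. Since $B_i\subseteq S$, we have $i(S)\le i$. Equality would give $z\in h_i$. So the index strictly decreases at each mistake, and no stored set recurs.

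For stability, $S'\subseteq S$ gives $i(S')\ge i(S)$, and $B_{i(S)}\subseteq S'$ gives the reverse inequality. ∎

### A.2 Refutable Classes

*Proof of Lemma 3.* The error sets of the concepts in $C$ form a class of VC dimension at most $D$. Let $\widetilde T$ be the empirical distribution of $n$ independent draws from $T$. The VC uniform convergence bound [18, Section 8.3] states that

$$\mathbb E\max_{e\in E}|\operatorname{err}_{\widetilde T}(e)-\operatorname{err}_T(e)|\le\sqrt{aD/n}$$

for an absolute constant $a$. Taking $n=s(\varepsilon)$ proves (a).

For (b), write $T=\sum_ip_iT_i$. Generate the $t$-th draw by choosing $i_t\sim p$ and then drawing from $T_{i_t}$. Conditional on the indices, the expectation of $\widetilde T$ is $T'=\frac1n\sum_tT_{i_t}$. By Jensen's inequality, the displayed bound also holds with $T'$ in place of $\widetilde T$. So some choice of indices makes $T'$ $\varepsilon$-close to $T$. ∎

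*Proof of Lemma 4.* Put $n=\lceil2m^2\ln k\rceil$ and $K=kn$. Let $\mathcal F$ be any nonempty family of realizable samples that is closed under subsets. For $B\in\mathcal F$, write

$$N(B)=\{z:B\cup\{z\}\in\mathcal F\}.$$

We claim that there are $B\in\mathcal F$ and $h\in\mathcal O$ with $|B|\le K$ and $N(B)\subseteq h$.

Suppose not. Let $\mathcal G$ consist of the finite sets of tests such that each test is supported on at most $n$ examples and the union of the supports belongs to $\mathcal F$. This family is nonempty and closed under subsets. We verify that it is a $k$-system.

Take $\mathcal B\in\mathcal G$ and $Q\subseteq E$ with $|\mathcal B|+|Q|<k$. Let $S_0$ be the union of the supports of the tests in $\mathcal B$, so that $|S_0|\le(k-1)n$. For $t=1,\dots,n$, extend the current sample as follows.

1. Since $S_{t-1}\in\mathcal F$ and $|S_{t-1}|\le K$, no member of $\mathcal O$ contains $N(S_{t-1})$.
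2. By (2), choose a nonempty $Z\subseteq N(S_{t-1})$ with $|Z|\le m$ that no member of $\mathcal O$ contains.
3. Draw $z_t$ uniformly from $Z$, and set $S_t=S_{t-1}\cup\{z_t\}\in\mathcal F$.

Conditional on the past, each $\hat e$ misclassifies $z_t$ with probability at least $1/m=2\rho$. Its number of mistakes therefore stochastically dominates a $\mathrm{Binomial}(n,2\rho)$ variable. By Hoeffding's inequality [4], it makes fewer than $\rho n$ mistakes with probability at most $\exp(-2\rho^2n)\le1/k$.

Since $|Q|<k$, for some outcome the empirical distribution $T$ of $z_1,\dots,z_n$ rejects $Q$. Also $\mathcal B\cup\{T\}\in\mathcal G$, because $S_n\in\mathcal F$. Thus $\mathcal G$ is a $k$-system.

Every mixture of a member of $\mathcal G$ is supported on a realizable sample, so it has error zero at some $e\in E$. This contradicts refutability and proves the claim.

To build the scheme, let $\mathcal F_1$ be the family of all realizable samples. While $\mathcal F_i$ is nonempty, choose $(B_i,h_i)$ by the claim and set

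$$\mathcal F_{i+1}=\{S\in\mathcal F_i:B_i\not\subseteq S\}.$$

Each family is closed under subsets, and step $i$ removes $B_i$ itself. Hence the process terminates and the $B_i$ are distinct.

A realizable sample $S$ is removed exactly at step $i=i(S)$. At that step $B_i\cup\{z\}\in\mathcal F_i$ for every $z\in S$. Therefore $S\subseteq N(B_i)\subseteq h_i$, where $N$ is taken in $\mathcal F_i$. ∎

*Proof of Lemma 5.* Put $\varepsilon=\gamma/(2q)$, $s=s(\varepsilon)$ and $J_i=H_1\cup\dots\cup H_i$. We prove that $J_i$ is $(iks,\gamma-i\varepsilon)$-refutable. The case $i=1$ is immediate, and the case $i=q$ is the lemma.

Let $i\ge2$, and let $\mathcal G$ be an $iks$-system. Call a pair $(\mathcal B,T)$ a *packet* if

- $\mathcal B\in\mathcal G$ and $|\mathcal B|\le s$;
- $T$ is a mixture of $\mathcal B$;
- $\operatorname{err}_T\ge\gamma-i\varepsilon$ throughout $J_{i-1}$.

Let $\mathcal G'$ consist of the sets $\{T_1,\dots,T_t\}$, including the empty set, for which there are packets $(\mathcal B_l,T_l)$ with $\bigcup_l\mathcal B_l\in\mathcal G$. This family is closed under subsets. We show that it is a $k$-system.

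Take a member with $t$ tests and a set $Q$ with $t+|Q|<k$. Let $\mathcal U=\bigcup_l\mathcal B_l$. Since $|\mathcal U|+|Q|\le ks$, the family $\mathcal G[\mathcal U,Q]$ is an $(i-1)ks$-system. By induction, one of its members has a mixture with error at least $\gamma-(i-1)\varepsilon$ throughout $J_{i-1}$.

Lemma 3(b) turns this mixture into a packet $(\mathcal B,T)$ with $\mathcal B\in\mathcal G[\mathcal U,Q]$. Then $T$ rejects $Q$, and $\{T_1,\dots,T_t\}\cup\{T\}\in\mathcal G'$. So $\mathcal G'$ is a $k$-system.

Now apply the refutability of $H_i$ to $\mathcal G'$. Some member of $\mathcal G'$ has a mixture $T^*$ with error at least $\gamma$ throughout $H_i$. Every component of $T^*$ has error at least $\gamma-i\varepsilon$ throughout $J_{i-1}$, and hence so does $T^*$. Finally, $T^*$ is a mixture of the union of the underlying sets $\mathcal B_l$, and this union belongs to $\mathcal G$. ∎
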